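\documentclass[a4paper,11pt,DIV=11,abstract=on]{scrartcl}
\usepackage[utf8]{inputenc}
\usepackage{mathtools,amsmath,amsthm,amssymb}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Assumption}[Theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{Remark}[Theorem]{Remark}
\setkomafont{sectioning}{\rmfamily\bfseries}
\setkomafont{title}{\rmfamily}

\newcommand{\R}{\mathbb{R}}
\newcommand{\SP}{\mathbb{S}}
\newcommand{\II}{\mathcal{I}}
\newcommand{\tT}{\mathrm{T}}
\renewcommand\theta{\vartheta}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\lspan}{span}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\SPD}{SPD}

\begin{document}

\title{A Short Convergence Proof for the Multivariate Myriad Filter based on its Weight Vectors}
\author{Claude}
\date{Autonomous unpublished manuscript}
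\maketitle

\begin{abstract}
Laus and Steidl proved that their generalized multivariate myriad filter converges to the
weighted maximum likelihood estimator of the Student-$t$ distribution.
We give a short, self-contained proof of this theorem which also yields existence and uniqueness of the estimator.
Instead of the scatter matrices, we follow the probability vectors with which the filter averages the samples.
A summation by parts keeps these vectors away from the boundary of the simplex,
and a comparison at their largest ratio shows that they have only one possible limit.
The same argument covers the joint estimation of location and scatter for $\nu\ge1$,
the estimation of scatter for $\nu>0$, and the projected normal case $\nu=0$.
The samples need not be in general position.
\end{abstract}

\section{Introduction}\label{sec:intro}

Myriad filters are robust counterparts of the mean filter:
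they replace the Gaussian noise model by a heavy-tailed one and return the maximum likelihood (ML) estimate of its parameters.
For vector-valued data, Laus and Steidl~\cite{LS} took the Student-$t$ distribution with $\nu$ degrees of freedom as model.
They computed its location and scatter by a reweighting iteration, the generalized multivariate myriad filter (GMMF),
and applied it to image denoising.
Their main theorem~\cite[Theorem~5.4]{LS} states that the iteration converges to the minimizer of the weighted negative log-likelihood function.
It rests on three descent lemmas and on six existence and uniqueness theorems~\cite[Section~4]{LS}.

The estimator itself is classical. Its existence and uniqueness were established by Tyler~\cite{Tyler87} and by Kent and Tyler~\cite{KT88,KT91}.
Later proofs use convexity along geodesics of the cone of positive definite matrices,
see Auderset et al.~\cite{AMR05} and D\"umbgen et al.~\cite{DPS15}.
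\v{S}evera~\cite[Section~3.2.6]{Sev23} gave a particularly brief version for $\nu=1$, equal weights and samples in general position.
The GMMF is a Jacobi variant of an iteration of Kent, Tyler and Vardi~\cite{KTV94}.
The descent property of that iteration was obtained by Meng and van Dyk~\cite{MvD97} within the EM framework,
and by Wu and Lange~\cite[Section~2]{WL10} from two elementary inequalities.

In this paper, we prove convergence, existence and uniqueness together.
Each step of the GMMF averages the samples with some probability vector, and we carry out the analysis on these vectors.
A scatter matrix can degenerate along a continuum of directions, whereas $n$ weights can be ordered in only finitely many ways.
Compactness therefore follows from sorting the weights and summing by parts.
Working on the simplex also fixes the scale, so that the borderline cases $\nu=0$ and $\nu=1$ need no separate treatment.

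The tools have the following origins.
For $\nu=0$, the function on the simplex which we use occurs in Barthe's work on the Brascamp--Lieb inequality~\cite{Bar98}
and, for Tyler's estimator, in~\cite{Wie12,ZCS16}.
Closest to our point of view are Lerman and Zhang~\cite[Section~II]{LZ26}.
They showed that this function decreases along Tyler's iteration and used this for subspace recovery,
referring to earlier work for existence, uniqueness and geodesic convexity.
Choosing a basis greedily and summing by parts is Edmonds' argument for matroids~\cite{Edm71};
related estimates appear in Brascamp--Lieb theory~\cite{CLL04,BCCT08}.
Comparing two solutions at their largest ratio is a standard device for monotone fixed point equations~\cite{Yat95},
a theory which was applied to scatter estimators in~\cite{CPS15}.
Appending a coordinate $1$ to the samples is due to Kent and Tyler~\cite{KT91},
and our descent lemma combines the trace computations of~\cite{LS} with the two inequalities of~\cite{WL10}.
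Our contribution is the resulting single proof for all cases, which relies on none of these papers' theorems.

Section~\ref{sec:lik} introduces the likelihood functions.
Section~\ref{sec:weights} contains the assumption on the samples and the two lemmas on the simplex.
In Section~\ref{sec:alg}, we recall the algorithm, prove the theorem and compare the proof with earlier ones.
We conclude in Section~\ref{sec:concl}.

\section{Likelihood Functions and Critical Points}\label{sec:lik}

We write $\SPD(d)$ for the symmetric positive definite $d\times d$ matrices, $|A|$ for the determinant,
and $A\preceq B$ if $B-A$ is positive semidefinite.
Recall that for $A,B\in\SPD(d)$, the relation $A\preceq B$ implies $|A|\le|B|$ and $B^{-1}\preceq A^{-1}$.
Throughout, we fix samples $x_1,\ldots,x_n\in\R^d$ and a vector $w$ in the open simplex
\[
\mathring\Delta_n\coloneqq\Bigl\{p\in\R_{>0}^n\colon \sum_{i=1}^n p_i=1\Bigr\}.
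\]

\paragraph{Student-$t$ distribution.}
For $\theta=(\mu,\Sigma)\in\R^d\times\SPD(d)$, let $\delta_i(\theta)\coloneqq(x_i-\mu)^\tT\Sigma^{-1}(x_i-\mu)$.
Up to a constant factor, the Student-$t$ density with $\nu>0$ degrees of freedom takes the value
$|\Sigma|^{-1/2}(\nu+\delta_i(\theta))^{-(d+\nu)/2}$ at $x_i$.
A weighted ML estimator is thus a minimizer of
\begin{equation}\label{L}
L(\theta)\coloneqq\sum_{i=1}^n a_i\log\bigl(\nu+\delta_i(\theta)\bigr)+\log|\Sigma|,
\qquad a_i\coloneqq(d+\nu)w_i .
\end{equation}

\paragraph{Projected normal distribution.}
For $\nu=0$, $\mu=0$ and $x_i\in\SP^{d-1}$, formula~\eqref{L} gives the corresponding function for the projected normal distribution,
called $L_0$ in~\cite{LS}. It does not change if $\Sigma$ is multiplied by a positive number.
For $\nu=0$ we admit, more generally, any nonzero samples.

\medskip
We minimize $L$ over a set $\Theta$ in two settings:
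\begin{itemize}
\item[(J)] joint estimation, where $\nu\ge1$ and $\Theta\coloneqq\R^d\times\SPD(d)$;
\item[(S)] scatter estimation, where $\nu\ge0$ and $\Theta\coloneqq\{0\}\times\SPD(d)$.
\end{itemize}
A known location $\mu\ne0$ is reduced to (S) by subtracting it from the samples.
By differentiation, $\theta$ is a critical point of $L$ on $\Theta$ if and only if
\begin{equation}\label{crit}
\Sigma=\sum_{i=1}^n a_i\frac{(x_i-\mu)(x_i-\mu)^\tT}{\nu+\delta_i(\theta)}
\qquad\text{and, in setting (J),}\qquad
\sum_{i=1}^n a_i\frac{x_i-\mu}{\nu+\delta_i(\theta)}=0 .
\end{equation}
To treat both settings at once, we put
\[
z_i\coloneqq\begin{pmatrix}x_i\\1\end{pmatrix},\ \ m\coloneqq d+1,\ \ \kappa\coloneqq\nu-1\quad\text{in (J)},
\qquad
z_i\coloneqq x_i,\ \ m\coloneqq d,\ \ \kappa\coloneqq\nu\quad\text{in (S)}.
\]
Then $z_i\in\R^m$, $\kappa\ge0$ and $\sum_i a_i=d+\nu=m+\kappa$.

\section{Samples and Weight Vectors}\label{sec:weights}

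\subsection{Assumption on the Samples}

In the following, \emph{subspace} means affine subspace in (J) and linear subspace in (S).
We work under the weighted form of the condition of Kent and Tyler~\cite{KT88,KT91}.

\begin{Assumption}\label{ass}
Every subspace $V\subsetneq\R^d$ which contains a sample satisfies
\[
\sum_{i\colon x_i\in V}a_i<\nu+\dim V .
\]
\end{Assumption}

For $\II\subseteq\{1,\ldots,n\}$, let $\rho(\II)\coloneqq\dim\lspan\{z_i\colon i\in\II\}$.
If $\II\neq\emptyset$ and $V$ is the smallest subspace containing the $x_i$, $i\in\II$, then $\kappa+\rho(\II)=\nu+\dim V$.
Hence Assumption~\ref{ass} implies that $z_1,\ldots,z_n$ span $\R^m$ and that
\begin{equation}\label{rank}
\sum_{i\in\II}a_i<\kappa+\rho(\II)\qquad\text{for all }\ \emptyset\ne\II\subsetneq\{1,\ldots,n\}.
\end{equation}
For $\rho(\II)=m$, this holds simply because $\II$ omits an index.
The next lemma shows that the hypotheses of~\cite{LS} are a special case.

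\begin{Lemma}[General Position]\label{lem:gp}
Suppose that any $m$ or fewer of the vectors $z_i$ are linearly independent and that
$(m-1)\max_i w_i<\frac{\nu+d-1}{\nu+d}$. Then Assumption~\ref{ass} holds.
\end{Lemma}

These hypotheses are~\cite[Assumption~4.9]{LS} in setting (J) and~\cite[Assumption~4.1]{LS} in setting (S).
For $\nu=0$ and $d\ge2$ they are those of~\cite[Theorems~4.6 and~4.7]{LS}.

\begin{proof}
Let $V\subsetneq\R^d$ be a subspace which contains exactly $k\ge1$ samples.
The corresponding $z_i$ do not span $\R^m$, so they are linearly independent.
Thus $k\le m-1$ and $\kappa+k\le\nu+\dim V$.
The bound on the weights reads $a_i<1+\frac{\kappa}{m-1}$, so any $k$ of the $a_i$ sum to less than $k+\kappa$.
\end{proof}

\subsection{Coercivity and Uniqueness on the Simplex}

Let Assumption~\ref{ass} be fulfilled.
For $p\in\mathring\Delta_n$, we set $\mu(p)\coloneqq\sum_i p_ix_i$ in (J) and $\mu(p)\coloneqq0$ in (S), and further
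\[
\Sigma(p)\coloneqq\sum_{i=1}^n p_i\bigl(x_i-\mu(p)\bigr)\bigl(x_i-\mu(p)\bigr)^\tT,\qquad
\theta(p)\coloneqq\bigl(\mu(p),\Sigma(p)\bigr).
\]
The matrix $A(p)\coloneqq\sum_i p_iz_iz_i^\tT$ is positive definite, since the $z_i$ span $\R^m$.
In (S) it equals $\Sigma(p)$.
In (J), the linear map $(x,t)\mapsto(x-t\mu(p),t)$ has determinant one, and applying it to the $z_i$ turns $A(p)$ into $\diag(\Sigma(p),1)$.
In both settings we obtain $\theta(p)\in\Theta$ and
\begin{equation}\label{lift}
|\Sigma(p)|=|A(p)|,\qquad \nu+\delta_i\bigl(\theta(p)\bigr)=\kappa+z_i^\tT A(p)^{-1}z_i .
\end{equation}
On the simplex, the role of $L$ is taken by
\[
G(p)\coloneqq\sum_{i=1}^n a_i\log\frac{a_i}{p_i}+\log|\Sigma(p)| .
\]

\begin{Lemma}[Coercivity]\label{lem:coercive}
Under Assumption~\ref{ass}, there exist $\varepsilon>0$ and $C\in\R$ such that
\[
G(p)\ge C+\varepsilon\log\frac{\max_i p_i}{\min_i p_i}\qquad\text{for all }p\in\mathring\Delta_n .
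\]
In particular, every sublevel set of $G$ lies in a compact subset of $\mathring\Delta_n$.
\end{Lemma}

\begin{proof}
Choose $\varepsilon>0$ such that the two sides of~\eqref{rank} always differ by at least $\varepsilon$.
Let $c>0$ be the smallest squared determinant of a basis of $\R^m$ taken from the $z_i$, and set $C\coloneqq\log c+\sum_i a_i\log a_i$.
These constants do not depend on the numbering of the samples, so we may assume $p_1\ge\ldots\ge p_n$. Put
\[
\rho_k\coloneqq\rho(\{1,\ldots,k\}),\qquad \varepsilon_k\coloneqq\kappa+\rho_k-(a_1+\ldots+a_k),\qquad k=0,\ldots,n .
\]
Then $\varepsilon_0=\kappa$, $\varepsilon_n=0$ and $\varepsilon_k\ge\varepsilon$ for $0<k<n$.
The vectors $z_k$ with $\rho_k-\rho_{k-1}=1$ form a basis of $\R^m$.
Dropping all other summands from $A(p)$ gives $|A(p)|\ge c\prod_k p_k^{\rho_k-\rho_{k-1}}$.
By~\eqref{lift} and summation by parts,
\[
G(p)-C\ge\sum_{k=1}^n(\varepsilon_k-\varepsilon_{k-1})\log p_k
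=\kappa\log\frac1{p_1}+\sum_{k=1}^{n-1}\varepsilon_k\log\frac{p_k}{p_{k+1}}
\ge\varepsilon\log\frac{p_1}{p_n}.
\]
Since $p_1\ge\frac1n$, an upper bound on $G(p)$ yields a positive lower bound on $p_n$.
\end{proof}

We call $p\in\mathring\Delta_n$ \emph{balanced} if
\begin{equation}\label{balanced}
p_i\bigl(\nu+\delta_i(\theta(p))\bigr)=a_i,\qquad i=1,\ldots,n .
\end{equation}

\begin{Lemma}[Uniqueness]\label{lem:unique}
Under Assumption~\ref{ass}, there is at most one balanced vector.
\end{Lemma}

\begin{proof}
Suppose that $p\ne q$ are balanced.
Let $t\coloneqq\max_i p_i/q_i$, and let $\II$ be the set of indices where the maximum is attained.
Both vectors sum to one, so $t>1$ and the complement $\II^c$ is nonempty.
The matrix $tA(q)-A(p)=\sum_{j\in\II^c}(tq_j-p_j)z_jz_j^\tT$ is positive semidefinite of rank $\rho(\II^c)$.
Since inversion reverses the order, the same is true for
\[
D\coloneqq A(p)^{-1}-\bigl(tA(q)\bigr)^{-1}=A(p)^{-1}\bigl(tA(q)-A(p)\bigr)\bigl(tA(q)\bigr)^{-1}.
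\]
For $i\in\II$, we subtract the equations~\eqref{balanced} for $p$ and $q$. With~\eqref{lift} and $q_i=p_i/t$ this gives
\[
0=\kappa(p_i-q_i)+p_i\,z_i^\tT Dz_i .
\]
Both terms are nonnegative and $p_i>q_i$. Hence $\kappa=0$ and $Dz_i=0$ for all $i\in\II$, so that $\rho(\II)+\rho(\II^c)\le m$.
But adding~\eqref{rank} for $\II$ and $\II^c$ yields $m<\rho(\II)+\rho(\II^c)$, a contradiction.
\end{proof}

\section{Minimization Algorithm}\label{sec:alg}

Algorithm~\ref{alg} is the GMMF of~\cite{LS}, written with explicit weight vectors.
Laus and Steidl start it at the sample mean and covariance; we allow any starting point.

\begin{algorithm}[ht]
\caption{Generalized Multivariate Myriad Filter~\cite{LS}}\label{alg}
\begin{algorithmic}
\State \textbf{Input:} $x_1,\ldots,x_n\in\R^d$, $w\in\mathring\Delta_n$
\State \textbf{Initialization:} $\theta_0=(\mu_0,\Sigma_0)\in\Theta$
\For{$r=0,1,\ldots$}
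\begin{align*}
p_i^{(r)}&=\frac{w_i}{\nu+\delta_i(\theta_r)}\Big/\sum_{j=1}^n\frac{w_j}{\nu+\delta_j(\theta_r)},\qquad i=1,\ldots,n\\
\theta_{r+1}&=(\mu_{r+1},\Sigma_{r+1})=\Bigl(\mu\bigl(p^{(r)}\bigr),\ \sum_{i=1}^n p_i^{(r)}(x_i-\mu_r)(x_i-\mu_r)^\tT\Bigr)
\end{align*}
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Convergence Analysis}

Consider one step, starting from $\theta=(\mu,\Sigma)\in\Theta$. Denote its weight vector by $p$ and its result by $T(\theta)=(\mu',\Sigma')$.
Expanding around $\mu(p)$, we get
\begin{equation}\label{step}
\mu'=\mu(p),\qquad \Sigma'=\Sigma(p)+hh^\tT,\qquad h\coloneqq\mu(p)-\mu ,
\end{equation}
where $h=0$ in (S). So under Assumption~\ref{ass}, $T$ maps $\Theta$ continuously into itself.
By the definition of $p$, there is a number $s>0$ such that
\begin{equation}\label{s}
p_i\bigl(\nu+\delta_i(\theta)\bigr)=s\,a_i\quad\text{for all }i,
\qquad\text{and summation gives}\qquad
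s=\frac{\nu+\tr(\Sigma^{-1}\Sigma')}{\nu+d}.
\end{equation}

\begin{Lemma}[Descent]\label{lem:descent}
Under Assumption~\ref{ass}, we have $G(p)\le L(\theta)$ and $L(T(\theta))\le L(\theta)$.
If $L(T(\theta))=L(\theta)$, then $p$ is balanced and $T(\theta)=\theta(p)$.
\end{Lemma}

\begin{proof}
We compare all three values with $M\coloneqq\sum_i a_i\log\frac{a_i}{p_i}+\log|\Sigma'|$.
First, $G(p)\le M$ because $\Sigma(p)\preceq\Sigma'$. Second, \eqref{s} gives
\[
L(\theta)-M=(\nu+d)\log\frac{\nu+\tr(\Sigma^{-1}\Sigma')}{\nu+d}-\log|\Sigma^{-1}\Sigma'|\ge0 .
\]
This is the arithmetic-geometric mean inequality for the $d$ positive eigenvalues of $\Sigma^{-1}\Sigma'$, each with weight one,
and the number $1$ with weight $\nu$.
Third, $\log u\le u-1$ and~\eqref{step} yield
\begin{align*}
L(T(\theta))-M
&=\sum_{i=1}^n a_i\log\frac{p_i\bigl(\nu+\delta_i(T(\theta))\bigr)}{a_i}
\le\sum_{i=1}^n p_i\bigl(\nu+\delta_i(T(\theta))\bigr)-(\nu+d)\\
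&=\tr\bigl((\Sigma')^{-1}\Sigma(p)\bigr)-d=-h^\tT(\Sigma')^{-1}h\le0 .
\end{align*}
If $L(T(\theta))=L(\theta)$, then both inequalities in the last display are equalities.
The second one gives $h=0$, that is, $T(\theta)=\theta(p)$. The first one then gives~\eqref{balanced}.
\end{proof}

The following theorem contains~\cite[Theorem~5.4]{LS} and the existence and uniqueness of the estimators from~\cite[Section~4]{LS}.
Concerning the hypothesis for $\nu=0$, see Remark~\ref{rem:zero}.

\begin{Theorem}[Existence, Uniqueness and Convergence]\label{thm:main}
Let Assumption~\ref{ass} hold, which is the case under the hypotheses of Lemma~\ref{lem:gp}.
Then $L$ has a minimizer $\hat\theta=(\hat\mu,\hat\Sigma)$ on $\Theta$ to which Algorithm~\ref{alg} converges for every $\theta_0\in\Theta$. Moreover:
\begin{enumerate}
\item[(i)] In setting (J), where $\nu\ge1$, the only critical point of $L$ is $(\hat\mu,\hat\Sigma)$.
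\item[(ii)] In setting (S) with $\nu>0$, the only critical point of $L$ is $\hat\Sigma$.
\item[(iii)] In setting (S) with $\nu=0$, the critical points of $L$ are the matrices $\lambda\hat\Sigma$, $\lambda>0$.
If all $x_i\in\SP^{d-1}$, then $\tr\hat\Sigma=1$.
\end{enumerate}
\end{Theorem}

\begin{proof}
\emph{Compactness.}
By Lemma~\ref{lem:descent}, the values $L(\theta_r)$ are nonincreasing and $G(p^{(r)})\le L(\theta_0)$.
By Lemma~\ref{lem:coercive}, all $p^{(r)}$ lie in a compact set $K\subseteq\mathring\Delta_n$.
For $r\ge1$ we have $\mu_r=\mu(p^{(r-1)})$, so~\eqref{step} expresses $\theta_{r+1}$ as a continuous $\Theta$-valued function of $(p^{(r-1)},p^{(r)})\in K\times K$.
Hence the iterates stay in a compact subset of $\Theta$.

\emph{Convergence and minimality.}
If $\theta$ is a cluster point of the iterates, then so is $T(\theta)$, and the monotonicity of $L(\theta_r)$ forces $L(T(\theta))=L(\theta)$.
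By Lemma~\ref{lem:descent}, a balanced vector $\hat p$ exists and $T(\theta)=\theta(\hat p)\eqqcolon\hat\theta$.
By Lemma~\ref{lem:unique}, $\hat\theta$ depends neither on the cluster point nor on $\theta_0$.
Thus every subsequence of $\theta_{r+1}=T(\theta_r)$ has a further subsequence with limit $\hat\theta$, that is, $\theta_r\to\hat\theta$.
It follows that $L(\hat\theta)\le L(\theta_0)$. As $\theta_0$ is arbitrary, $\hat\theta$ is a minimizer, and therefore a critical point.

\emph{Other critical points.}
Let $\theta=(\mu,\Sigma)$ be any critical point.
By~\eqref{crit} and the first part of~\eqref{s}, we have $T(\theta)=(\mu,s\Sigma)$.
The second part of~\eqref{s} then reads $s\nu=\nu$.
So either $s=1$, or $\nu=0$ and $L$ is scale invariant.
In both cases $L(T(\theta))=L(\theta)$, and Lemmas~\ref{lem:descent} and~\ref{lem:unique} give $(\mu,s\Sigma)=\hat\theta$.
Finally, for $\nu=0$ all positive multiples of $\hat\Sigma$ are minimizers, and $\tr\hat\Sigma=\sum_i\hat p_i\|x_i\|_2^2$ equals one for unit vectors.
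\end{proof}

\begin{Remark}[The Hypothesis for $\nu=0$]\label{rem:zero}
The third part of~\cite[Theorem~5.4]{LS} asks explicitly only for distinct, non-antipodal points on the sphere,
and then speaks of the minimizer with trace one.
This hypothesis alone does not provide a minimizer: for points on the equator of $\SP^2$, we have $L(\diag(1,1,\lambda))=\log\lambda$.
The statement has to be read with the hypotheses of~\cite[Theorems~4.6 and~4.7]{LS}, which Lemma~\ref{lem:gp} covers.

In fact, Theorem~\ref{thm:main} applies whenever there is exactly one minimizer with trace one.
To see this, change coordinates linearly so that the minimizers are the positive multiples of the identity $I$.
Let $P$ be the orthogonal projector onto a subspace $V\subsetneq\R^d$ which contains a sample. Then $I+P$ is not a multiple of $I$.
Passing from $I$ to $I+P$ halves $\delta_i$ for $x_i\in V$ and increases no $\delta_i$. Hence
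\[
0<L(I+P)-L(I)\le\Bigl(\dim V-\sum_{i\colon x_i\in V}a_i\Bigr)\log2 ,
\]
which is Assumption~\ref{ass}.
\end{Remark}

\subsection{Comparison with Earlier Proofs}

The shortest earlier route to the theorem of which we are aware combines geodesic convexity~\cite{AMR05,DPS15,Sev23}
with a descent estimate as in~\cite{WL10} and a cluster point argument.
We keep the last two ingredients. The savings are in the remaining ones.

\paragraph{Compactness.}
Laus and Steidl follow a degenerating sequence of matrices, pass to limits of its eigenvectors and use an induction over the resulting flag.
The geodesic proofs establish convexity along the curves $t\mapsto B\exp(tH)B^\tT$, compute the slopes at infinity,
and deduce compactness of the sublevel sets from the growth along each curve.
Lemma~\ref{lem:coercive} replaces either argument by one inequality between finite sums, with explicit constants and without any limit.

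\paragraph{Uniqueness and minimality.}
The geodesic proofs need strict convexity, and~\cite{LS} uses two different eigenvalue arguments for $\nu>0$ and $\nu=0$.
Here Lemma~\ref{lem:unique} covers all cases.
No convexity of $L$ or $G$ is needed for global minimality, since the algorithm descends to the same point from everywhere.

\paragraph{Location.}
In~\cite{KT91,DPS15,LS}, the joint problem is converted into a scatter problem over $\SPD(d+1)$, which has one parameter too many.
One then shows that the optimal matrix has last diagonal entry one if $\nu>1$, and treats $\nu=1$ by scale invariance.
Of this conversion we need only the identities~\eqref{lift}, because the last diagonal entry of $A(p)$ is $\sum_ip_i=1$.

\section{Conclusion}\label{sec:concl}

We derived the convergence of the generalized multivariate myriad filter, together with existence and uniqueness of the weighted ML estimator,
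from three short lemmas on its weight vectors.
The proof works for every starting point and under the subspace condition of Kent and Tyler, so that repeated samples are allowed.
It does use that there are finitely many samples and that the loss is logarithmic.
For general distributions and general $M$-functionals, the geodesic approach of~\cite{DPS15} gives results which our argument does not.

\begin{thebibliography}{99}
\small

\bibitem{AMR05}
C.~Auderset, C.~Mazza, and E.~A. Ruh.
Angular Gaussian and Cauchy estimation.
\emph{J. Multivariate Anal.}, 93:180--197, 2005.

\bibitem{Bar98}
F.~Barthe.
On a reverse form of the Brascamp--Lieb inequality.
\emph{Invent. Math.}, 134:335--361, 1998.

\bibitem{BCCT08}
J.~Bennett, A.~Carbery, M.~Christ, and T.~Tao.
The Brascamp--Lieb inequalities: finiteness, structure and extremals.
\emph{Geom. Funct. Anal.}, 17:1343--1415, 2008.

\bibitem{CLL04}
E.~A. Carlen, E.~H. Lieb, and M.~Loss.
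A sharp analog of Young's inequality on $S^N$ and related entropy inequalities.
\emph{J. Geom. Anal.}, 14:487--520, 2004.

\bibitem{CPS15}
R.~Couillet, F.~Pascal, and J.~W. Silverstein.
The random matrix regime of Maronna's M-estimator with elliptically distributed samples.
\emph{J. Multivariate Anal.}, 139:56--78, 2015.

\bibitem{DPS15}
L.~D\"umbgen, M.~Pauly, and T.~Schweizer.
M-functionals of multivariate scatter.
\emph{Stat. Surv.}, 9:32--105, 2015.

\bibitem{Edm71}
J.~Edmonds.
Matroids and the greedy algorithm.
\emph{Math. Programming}, 1:127--136, 1971.

\bibitem{KT88}
J.~T. Kent and D.~E. Tyler.
Maximum likelihood estimation for the wrapped Cauchy distribution.
\emph{J. Appl. Statist.}, 15:247--254, 1988.

\bibitem{KT91}
J.~T. Kent and D.~E. Tyler.
Redescending M-estimates of multivariate location and scatter.
\emph{Ann. Statist.}, 19:2102--2119, 1991.

\bibitem{KTV94}
J.~T. Kent, D.~E. Tyler, and Y.~Vardi.
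A curious likelihood identity for the multivariate $t$-distribution.
\emph{Comm. Statist. Simulation Comput.}, 23:441--453, 1994.

\bibitem{LS}
F.~Laus and G.~Steidl.
Multivariate myriad filters based on parameter estimation of the Student-$t$ distribution.
arXiv:1810.05594, 2018.

\bibitem{LZ26}
G.~Lerman and T.~Zhang.
The sharp phase transition of Tyler's M-estimator for robust subspace recovery.
arXiv:2606.06782, 2026.

\bibitem{MvD97}
X.-L. Meng and D.~van Dyk.
The EM algorithm -- an old folk-song sung to a fast new tune.
\emph{J. Roy. Statist. Soc. Ser. B}, 59:511--567, 1997.

\bibitem{Sev23}
P.~\v{S}evera.
The geometry of the maximum likelihood of Cauchy-like distributions.
arXiv:2311.07165, 2023.

\bibitem{Tyler87}
D.~E. Tyler.
A distribution-free M-estimator of multivariate scatter.
\emph{Ann. Statist.}, 15:234--251, 1987.

\bibitem{Wie12}
A.~Wiesel.
Geodesic convexity and covariance estimation.
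\emph{IEEE Trans. Signal Process.}, 60:6182--6189, 2012.

\bibitem{WL10}
T.~T. Wu and K.~Lange.
The MM alternative to EM.
\emph{Statist. Sci.}, 25:492--505, 2010.

\bibitem{Yat95}
R.~D. Yates.
A framework for uplink power control in cellular radio systems.
\emph{IEEE J. Sel. Areas Commun.}, 13:1341--1347, 1995.

\bibitem{ZCS16}
T.~Zhang, X.~Cheng, and A.~Singer.
Mar\v{c}enko--Pastur law for Tyler's M-estimator.
\emph{J. Multivariate Anal.}, 149:114--123, 2016.

\end{thebibliography}

\end{document}
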